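\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\av}{av}
\newcommand{\Maj}{\mathrm{Maj}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}}

\title{\bf Parity decides majority optimality\\ in NICD with many erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ivanisvili and Xie found an unbiased Boolean function that beats majority in \emph{Non-Interactive Correlation Distillation (NICD) with erasures}. It is now known that, for a survival probability $p<1/2$, majority on $n$ bits is optimal only while $p=O(n^{-2})$. We show that for small $p$ the obstruction is the parity of the number of surviving bits. There is an absolute constant $c_0>0$ such that, if $n$ is odd and exactly $k$ bits survive, $1\le k\le c_0n$, then majority maximizes $\E|f(z)|$ among unbiased Boolean functions \emph{if and only if $k$ is odd}. For odd $k$ in this range it is the only maximizer, up to negating variables. We also determine how large a counterexample can be in the original model when $p$ is below an absolute constant. The largest advantage over majority has order $n^{-1/2}$, and at $p=2/n$ an explicit weighted majority wins by two percent for all large odd $n$.
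\end{abstract}

\section*{A short preface}
The note of Ivanisvili and Xie \cite{IX} has two results. The function $f=\sgn(x_1-3x_2+x_3-x_4+3x_5)$ beats $\Maj_5$ at $p=0.4$, and for each odd $n$ majority is optimal once $p$ is small enough in terms of $n$. Both proofs condition on the number $K$ of surviving bits. Sorting their formulas by $K$ gives the following values of $40\,\E[\,|\cdot|\mid K=k]$.
\[
\begin{array}{c|cccc}
k&1&2&3&4\\\hline
\Maj_5&\mathbf{15}&15&\mathbf{25}&25\\
f&14&\mathbf{17}&23&\mathbf{26}
\end{array}
\]
The winner alternates. We prove that this pattern holds for every odd $n$, against all unbiased competitors, for $k$ up to a constant fraction of $n$. The positive result of \cite{IX} rests on the classical case $k=1$ \cite[Thm.~2.33]{OD}.

\section{Problem statement}
Throughout, $n$ is odd. We identify $f:\{-1,1\}^n\to\{-1,1\}$ with its multilinear extension $f(z)=\sum_S\widehat f(S)z^S$, where $z^S=\prod_{i\in S}z_i$. We call $f$ \emph{unbiased} if $\widehat f(\emptyset)=0$. A \emph{signed majority} is a function $\sgn(\pm x_1\pm\dots\pm x_n)$.

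\paragraph{Erasure model.}
Each coordinate of a uniform point of the cube survives independently with probability $p$ and is otherwise replaced by $0$. Call the result $z$, and let $K$ be the number of survivors. Set
\[
\Phi_p(f)=\E|f(z)|,\qquad \Phi^{(k)}(f)=\E\big[\,|f(z)|\ \big|\ K=k\big].
\]
The second quantity does not depend on $p$.

\paragraph{Earlier work.}
The model goes back to Yang \cite{Yang}. Dictators maximize $\Phi_p$ among unbiased functions for $p\ge1/2$ \cite{OW}, and the list \cite{Simons} asks whether majority does so for $p<1/2$. Mossel \cite{Mossel} proved this up to an error $o(1)$ for functions with vanishing influences. The best improvement of \cite{IX} that we know is due to Kamath, Kumar and Manurangsi \cite{KKM}. For odd $n\ge5$ they show that majority is optimal if $p<\frac{2}{(n+2)(n-1)}$ and is not optimal if $\frac4{(n-3)^2+6}<p<\frac12$. Their competitor, which they credit to Gopi, differs from majority at two points. Its advantage is therefore at most $2^{2-n}$.

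\paragraph{Objective.}
We ask whether some exact form of majority optimality holds in a range of $p$ that does not shrink with $n$, and by how much majority can lose in such a range.

\section{The parity theorem and the size of a counterexample}

\begin{theorem}\label{main}
There is an absolute constant $c_0>0$ such that the following holds for every odd $n$.
\begin{enumerate}
\item[(i)] If $k$ is odd and $k\le c_0n$, then $\Phi^{(k)}(f)\le\Phi^{(k)}(\Maj_n)$ for every unbiased Boolean $f$. Equality holds only for signed majorities.
\item[(ii)] If $k$ is even and $2\le k<n$, then some unbiased Boolean $f$ has $\Phi^{(k)}(f)>\Phi^{(k)}(\Maj_n)$.
\end{enumerate}
\end{theorem}

Part (i) is the main result and is proved in Section~\ref{odd}. Part (ii) is a short variant of a computation in \cite{KKM}. It is proved in Section~\ref{even}, along with the following consequence of (i).

\begin{theorem}\label{bern}
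There are absolute constants $p_0,C>0$ such that, for all odd $n$, all $0<p\le p_0$ and all unbiased Boolean $f$,
\[
\E\big[\,|f(z)|\ \big|\ K\text{ odd}\big]\le\E\big[\,|\Maj_n(z)|\ \big|\ K\text{ odd}\big]
\quad\text{and}\quad
\Phi_p(f)\le\Phi_p(\Maj_n)+\frac{C}{\sqrt{n(1+pn)}}.
\]
\end{theorem}

So no counterexample with $p\le p_0$ gains more than $C/\sqrt n$. This order is attained.

\begin{theorem}\label{example}
Let $f_n(x)=\sgn\sum_{i=1}^n(2n+2i-1)x_i$. For all large odd $n$ and $p=2/n$,
\[
\Phi_p(f_n)\ \ge\ 1.02\,\Phi_p(\Maj_n)\ \ge\ \Phi_p(\Maj_n)+\frac{0.01}{\sqrt n}.
\]
\end{theorem}
The calculation is carried out by hand in Appendix~A.

\section{A related conjecture: Majority is least stable}
The conjecture that majority is the most noise sensitive linear threshold function also fails once the noise rate passes roughly $4/n^2$ \cite{KKM}. The same parity condition repairs it.

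\begin{corollary}
Let $n$ and $k\le c_0n$ be odd. Among all linear threshold functions on $n$ bits, $\Maj_n$ has the largest probability of changing its value when a uniformly random set $T$ of exactly $k$ bits of a uniform input is flipped.
\end{corollary}
\begin{proof}
Let $f=\sgn(a\cdot x-\theta)$. Put $A=\sum_{i\in T}a_ix_i$ and $A'=a\cdot x-\theta-A$. After a small perturbation, $A\ne0$ and $|A|\ne|A'|$ always hold. The value changes exactly when $|A|>|A'|$. Averaging over the sign of $A$, as in Peres's argument \cite{Peres}, shows that this has probability $\E[f(x)G(x)]$, where $G(x)=\E_T\sgn A$. Since $G$ is odd, some odd Boolean $f'$ satisfies $f'G=|G|$. Hence $\E[fG]\le\E[f'G]\le\Phi^{(k)}(f')\le\Phi^{(k)}(\Maj_n)$. For majority itself $\E[fG]=\Phi^{(k)}(\Maj_n)$.
\end{proof}

\begin{remark}
By the central limit theorem, $\Phi^{(k)}(\Maj_N)\to\frac2\pi\arcsin\sqrt p$ when $N\to\infty$ and $k/N\to p\in(0,1)$. Adding dummy variables to an unbiased $f$, we get from Theorem~\ref{main} that $\Phi_p(f)\le\frac2\pi\arcsin\sqrt p$ for $p<c_0$. This is \cite[Conj.~2]{KKM} in that range.
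\end{remark}

\begin{remark}
A dictator has $\Phi^{(k)}=k/n$, so the same limit shows that $c_0$ cannot exceed $1/2$. The range in Theorem~\ref{main}(i) is thus optimal up to the constant, which we have not computed. We do not know whether (i) holds for all odd $k<n/2$.
\end{remark}

\section{For odd \texorpdfstring{$k\le c_0n$}{k at most c0 n} majority is optimal}\label{odd}
We expand $\Phi^{(k)}(f)$ by Fourier level. On level one majority wins because of a Khintchine-type inequality for sums with an odd number of terms (Lemma~\ref{levelone}). Whatever $f$ gains on higher levels is a small fraction of what it loses on level one (Lemma~\ref{rigid}). Every error must be proportional to that loss, since competitors such as $\sgn(3x_1+x_2+\dots+x_n)$ come very close to majority.

\paragraph{Conventions.}
In this section $k$ is odd, $\alpha=k/n\le c_0\le1/8$, and $m\in\{k,n\}$. The letters $c,C$ denote positive absolute constants that do not depend on $c_0$, which is chosen last. We put $\sgn0=1$ and write $\av$ for the average over coordinates. Let $M_m$ be the mean absolute value of a sum of $m$ random signs. Along odd $m$, the ratio $M_m/\sqrt m$ decreases from $1$ to $\sqrt{2/\pi}$. We use the Berry--Esseen theorem and Erd\H os's inequality \cite{Erdos}: a randomly signed sum of $N$ numbers, each at least $1$, lies in a given unit interval with probability at most $C/\sqrt{N+1}$.

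For $a\in\mathbb R^N$ let $e_r(a)=\sum_{|S|=r}a^S$ and $\bar e_r=e_r/\binom Nr$. Maclaurin's inequality gives $|\bar e_r(a)|\le(\av|a|)^r$. The first lemma compares sampling with and without replacement; see Roos \cite{Roos} for earlier estimates of this kind.

\begin{lemma}\label{sample}
Let $a\in\mathbb R^N$ have mean $\bar a$ and variance $V$, and let $2\le r\le N$. Then
\begin{equation}\label{s1}
|\bar e_r(a)-\bar a^{\,r}|\le C\,\frac{r^2}N\,V\,(\av|a|)^{r-2}.
\end{equation}
If $a\in[-1,1]^N$ and $r\le N/8$, then also
\begin{equation}\label{s2}
|\bar e_r(a)-\bar a^{\,r}|\le C\,\frac rN\,e^{-r(1-|\bar a|)/16}.
\end{equation}
For $r\le1$ the left sides vanish.
\end{lemma}
\begin{proof}
Let $d=a-\bar a$ and $b=\bar a+\theta d$ for $0\le\theta\le1$. Subscripts $-i$ and $-ij$ denote deleted coordinates. Since $\sum d_i=0$,
\[
\frac{d}{d\theta}e_r(b)=\sum_id_i\,e_{r-1}(b_{-i})=-\frac\theta N\sum_{i<j}(d_i-d_j)^2e_{r-2}(b_{-ij}).
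\]
So the left side of \eqref{s1} is at most $\frac{r^2}NV\sup|\bar e_{r-2}(b_{-ij})|$. As $\av|b|\le\av|a|$, Maclaurin's inequality gives \eqref{s1}.

For \eqref{s2} assume $\bar a\ge0$, and draw distinct indices $i_1,\dots,i_r,j_1,\dots,j_r$ in this order. Then $\bar e_r(a)=\E\prod_l\frac12(a_{i_l}+a_{j_l})$. On $[-1,1]^2$ we have $\frac12|s+t|\le1-\frac14(1-s)(1+t)$. Given the earlier draws, $1+a_{j_l}$ has mean at least $(N-4r)/N\ge\frac12$. Hence
\[
|\bar e_r(a)|\le\E\prod_l\big(1-\tfrac18(1-a_{i_l})\big)\le e^{-r(1-|\bar a|)/8}.
\]
Apply this bound to $\bar e_{r-2}(b_{-ij})$, noting that $b_{-ij}$ has mean $\bar a+O(1/N)$. Then use $V\le2(1-|\bar a|)$.
\end{proof}

\paragraph{Weight vectors.}
A \emph{weight vector} is $w\in[0,\infty)^n$ with $\av w^2=1$. Put
\[
D=\av(w^2-1)^2,\quad \tau=(1+D)^{-1/2},\quad \varphi(t)=\av\cos tw,\quad \nu(t)=(\av\sin^2tw)^{1/2}.
\]
On $y\ge0$, the function $\cos\sqrt y$ has first and second derivatives bounded by $1$, and $\sqrt y\sin\sqrt y$ has a bounded second derivative. Expanding in $w_i^2$ around $1$ gives
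\begin{equation}\label{cos}
|\cos tw_i-\cos t|\le t^2|w_i^2-1|,\quad |\varphi(t)-\cos t|\le Dt^4,\quad |\varphi'(t)+\sin t|\le CD|t|^3.
\end{equation}
From $\sin tw_i-w_i\sin t=w_i\int_0^t(\cos sw_i-\cos s)\,ds$ we get
\begin{equation}\label{sin}
|\sin tw_i-w_i\sin t|\le|w_i^2-1|\min(t^2,w_i|t|^3).
\end{equation}
We have $\av|\cos tw|\le1-\nu(t)^2/2$. The function $\nu$ is even and subadditive, and $\sin^2y\ge y^2-y^4/3$ gives $\nu(t)\ge|t|/2$ for $|t|\le\tau$. If $t_I$ minimizes $\nu$ on a closed interval $I$ of length $\tau$, then $2\nu(t)\ge\nu(t-t_I)\ge|t-t_I|/2$ on $I$. Therefore
\begin{equation}\label{peak}
\int_Ie^{-cm\nu(t)^2}dt\le C/\sqrt m .
\end{equation}

\paragraph{Levels.}
Let $\Omega_m$ be the set of $z\in\{-1,0,1\}^n$ whose support $T$ has size $m$, with the uniform measure. Thus $\Omega_n$ is the cube. Put $\rho_{m,j}^2=\binom mj/\binom nj$. The functions $z^S/\rho_{m,|S|}$ with $|S|\le m$ are orthonormal on $\Omega_m$. For $h:\Omega_m\to\mathbb R$ define vectors indexed by the $j$-subsets of $[n]$:
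\[
h^{[j]}=\big(\E[hz^S]/\rho_{m,j}\big)_{|S|=j},\qquad u_j=(u_S)_{|S|=j},\qquad u_S=w^S\tbinom nj^{-1/2}.
\]
For $h=\sgn\sum z_i$, all entries of $h^{[j]}$ have a common value $\mu_{m,j}\binom nj^{-1/2}$. Here $|\mu_{m,j}|\le1$, $\mu_{m,1}=M_m/\sqrt m$, and $\mu_{m,j}=0$ for even $j$. Finally, put
\[
Z_m=w\cdot z,\qquad \xi_m=Z_m/\sqrt m,\qquad \ell_w(h)=\E\big[\,|\xi_m|-h\xi_m\big].
\]
We call $h$ \emph{monotone} if it is nondecreasing on each cube $\{-1,1\}^T$.

A pair $(w,R)$ is \emph{admissible} if $w$ is a weight vector with $\max w_i\le4\sqrt k$ and one of the following holds.
\begin{enumerate}
\item[(I)] $R=1+D$.
\item[(II)] $w=o/\sigma$, where the $o_i$ are positive odd integers, $\sigma^2=\av o^2$, and $R=\av(o^4-1)\le1$.
\end{enumerate}

\begin{lemma}\label{rigid}
Let $(w,R)$ be admissible and let $h:\Omega_m\to\{-1,1\}$ be monotone. Put $\beta=\ell_w(h)+R/m$ and $r_j=h^{[j]}-\mu_{m,j}u_j$. Then $|r_j|^2\le C^j\beta$ for $1\le j\le k$. If in addition $j$ is odd, then $|\langle r_j,u_j\rangle|\le C^j\beta$.
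\end{lemma}
\begin{proof}
Write $Z=Z_m$, $\xi=\xi_m$ and $d_S=\sum_{i\in S}|w_i^2-1|$. In case (II), $1\le\sigma^4\le1+R$. In both cases $D\le\av|w^4-1|\le2R$ and $R\le16m$. By Maclaurin's inequality, for $j\le k$,
\begin{equation}\label{sums}
\sum_{|S|=j}u_S^2\le1,\qquad \sum_{|S|=j}u_S^2d_S\le2j\av\big(w^2|w^2-1|\big)\le4jR,\qquad d_S\le16jm.
\end{equation}

\step{Step 1: a model for the sign function.}
Let $\kappa_0(t)=\one_{t\le\pi/2}/\sin t$. For odd integers $s$ we have $\sgn s=\frac2\pi\int_0^\infty\sin(ts)\kappa_0(t)\,dt$. Fix a smooth even $\chi$ supported in $[-1,1]$ with $\chi(0)=1$. Define
\[
H(s)=\frac2\pi\int_0^\infty\sin(ts)\kappa(t)\,dt,\qquad
\kappa(t)=\frac{\chi(t/\tau)}t\ \text{ in (I)},\qquad
\kappa(t)=\frac{\kappa_0(t/\sigma)}\sigma\ \text{ in (II)}.
\]
In (I), $H'$ is a rescaled Schwartz function of integral $2$, so $|H(s)-\sgn s|\le C(1+\tau|s|)^{-3}$. In (II), $H(Z)=\sgn Z$.

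In both cases $\kappa$ vanishes for $t>2$, $|\kappa|\le C/t$, and $\nu(t)\ge ct$ on the support of $\kappa$. In (II) the last fact holds because at least half of the $o_i$ equal $1$. Moreover $|\kappa-\kappa_0|\le CRt$, except in (II) on the interval $[\pi/2,\sigma\pi/2]$, whose length is at most $CR$.

For even $j$ we have $H(Z)^{[j]}=0$. For odd $j=|S|$,
\[
\E[\sin(tZ)z^S]=(-1)^{(j-1)/2}\rho_{m,j}^2A_S(t),\qquad A_S(t)=\bar e_{m-j}(a)\prod_{i\in S}\sin tw_i,
\]
where $a=(\cos tw_i)_{i\notin S}$. Let $t$ lie in the support of $\kappa$. By \eqref{sin}, the product differs from $w^S\sin^jt$ by at most $w^St^{j+2}d_S$. By \eqref{cos}, $a$ has variance at most $2Dt^4$, and $(m-j)|\bar a-\cos t|\le mDt^4+d_St^2$. Both $\av|a|$ and $|\cos t|$ are at most $e^{-ct^2+j/n}$. So \eqref{s1} gives
\[
|A_S(t)-w^S\sin^jt\cos^{m-j}t|\le C^jw^St^je^{-cmt^2}\big(d_St^2+mDt^4\big).
\]
Integrate this against $\kappa$, and then replace $\kappa$ by $\kappa_0$ in the main term. Here we use $|\sin^jt\cos^{m-j}t|\le C^jt^je^{-cmt^2}$ on $[0,2]$, and $t^je^{-cmt^2/2}\le(Cj/m)^{j/2}\le C^j\binom mj^{-1/2}$. The main term with $\kappa_0$ gives $w^S$ times the coefficient of $\sgn\sum z_i$. Hence
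\[
\big|H(Z)^{[j]}_S-\mu_{m,j}u_S\big|\le C^ju_S\,(d_S+R)/m .
\]
By \eqref{sums}, the vector $H(Z)^{[j]}-\mu_{m,j}u_j$ satisfies both bounds of the lemma. It remains to prove them for $\zeta^{[j]}$, where $\zeta=h-H(Z)$. Note that $|\zeta|\le C$.

\step{Step 2: the norm of $\zeta^{[j]}$.}
Put $y_i=w_i/\sqrt m$ and $q=\sum_{i\in T}y_i^2$. Call $T$ \emph{good} if $|q-1|\le\frac12$, and \emph{bad} otherwise. Since $\E(q-1)^2\le D/m$, bad sets have probability at most $C\beta$. For now condition on a good $T$, and let $\ell_T=\E[\,|\xi|-h\xi\mid T]$.

Monotonicity gives the set $\{h\xi<0\}$ light tails. Indeed, obtain $\tilde z$ from $z$ by changing each $z_i=1$ to $-1$ independently with probability $y_i/2$. The law of $\tilde z$ has density $\prod(1-y_i\tilde z_i/2)\le e^{-\xi(\tilde z)/2}$. Given $z$, the mean decrease of $\xi$ is at most $q\le\frac32$, so the decrease is at most $3$ with probability at least $\frac12$. Also $h(\tilde z)\le h(z)$. Thus $G(t)=\Pr[h=-1,\ \xi>t]$ satisfies
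\[
G(t+3)\le2e^{-t/2}G(t),\qquad\text{and so}\qquad G(t)\le Ce^{-t^2/20}G(1)\quad(t\ge1).
\]
We have $G(1)\le\ell_T$, and the event $\{h=1,\ \xi<-t\}$ is treated in the same way. Consequently
\begin{equation}\label{tail}
\E\big[\one_{h\xi<0}\,|\xi|\,e^{\xi^2/25}\big]\le C\ell_T .
\end{equation}

Let $z'$ be obtained from $z$ by resampling each sign in $T$ with probability $\frac12$. Put $\gamma=(R/m+\sum_{i\in T}y_i^4)^{1/2}$ in (I), and $\gamma=0$ in (II). Then $\gamma\le C$ and
\begin{equation}\label{ball}
\Pr\big[\,|\xi(z')|\le t\ \big|\ z\big]\le C(t+\gamma)\qquad(t\ge0).
\end{equation}
In (I) this is the Berry--Esseen theorem, as $\sum_Ty_i^3\le\sqrt q\,\gamma$. In (II), $o\cdot z'$ is an odd integer, and by Erd\H os's inequality it takes each value with conditional probability at most $C/\sqrt m$. Averaging over $z$ gives the same bound for $\xi$. We claim that
\begin{equation}\label{weighted}
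\E\big[\,|\zeta|(|\xi|+\gamma)e^{\xi^2/25}\big]\le C(\ell_T+\gamma^2).
\end{equation}
In (II) this is \eqref{tail}. In (I), the region $|\xi|\le\gamma$ contributes at most $C\gamma^2$. Elsewhere $|\zeta|\le2\cdot\one_{h\xi<0}+C(\gamma/|\xi|)^3$. The first term is covered by \eqref{tail}. The second contributes at most $C\gamma^2$: use \eqref{ball} on dyadic ranges for $|\xi|\le1$, and the subgaussian bound $\E e^{\xi^2/25}\le C$ for $|\xi|>1$.

Now average over $T$, using $\E\gamma^2\le2R/m$. Put $\Theta=|\zeta|e^{\xi^2/50}\one_{T\text{ good}}$. Then \eqref{weighted} gives $\E[\Theta|\xi|]\le C\beta$. The pair $(z,z')$ is exchangeable, so \eqref{ball} and \eqref{weighted} also give
\[
\E[\Theta(z)\Theta(z')]\le2\,\E\big[\Theta(z)\Theta(z')\one_{|\xi(z')|\le|\xi(z)|}\big]\le C\,\E\big[\Theta\,e^{\xi^2/50}(|\xi|+\gamma)\big]\le C\beta .
\]
On each cube $\{-1,1\}^T$ the resampling operator has eigenvalue $2^{-l}$ on level $l$. By Cauchy--Schwarz,
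\begin{equation}\label{dual}
|\E[FQ]|\le C\,2^{l/2}\sqrt\beta\,\|Q\|_2\qquad\text{if }|F|\le\Theta\text{ and }Q=\sum_{|S|=l}c_S(T)z^S .
\end{equation}
In particular $|(\zeta\one_{\rm good})^{[j]}|^2\le C^j\beta$. Also $\|\zeta\one_{\rm bad}\|_2^2\le C\beta$. This proves the first assertion.

\step{Step 3: the component of $\zeta^{[j]}$ along $u_j$.}
Put $P_j=\sqrt{j!}\sum_{|S|=j}y^Sz^S$. Since $m^j\le e^jj!\binom mj$, we have $|\langle\zeta^{[j]},u_j\rangle|\le C^j|\E[\zeta P_j]|$. Define
\[
q_S=\frac1m\sum_{i\in T\setminus S}(w_i^2-1),\qquad Q_l=\sqrt{l!}\sum_{|S|=l}y^Sz^Sq_S .
\]
Given $S\subseteq T$, the variable $q_S$ has variance at most $D/m$ and mean at most $d_S/m$ in absolute value. Also $|q-1|\le|q_S|+d_S/m$. Orthogonality and \eqref{sums} give
\begin{equation}\label{Q}
\|Q_l\|_2^2+\|(q-1)P_l\|_2^2\le C\sum_{|S|=l}u_S^2\Big(\frac Dm+\frac{d_S^2}{m^2}\Big)\le C^{l+1}\beta .
\end{equation}
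So the bad sets contribute at most $C\,\E[(q-1)^2|P_j|]\le C^j\beta$ to $|\E[\zeta P_j]|$.

Multiplying out $\xi P_{j-1}$ gives $P_0=1$, $P_1=\xi$ and
\[
P_j=\frac{\xi}{\sqrt j}P_{j-1}-\sqrt{\frac{j-1}j}\,\Big(\frac{m-j+2}mP_{j-2}+Q_{j-2}\Big).
\]
Hence $P_j=L_j(\xi)+\sum_{l\le j-2}L_{j,l}(\xi)Q_l$, where $L_j$ solves the recurrence with all $Q_l=0$. By induction, each of the polynomials $L_j,L_{j,l}$ is bounded in absolute value by
\[
\prod_{i\le j}\Big(1+\frac{|\xi|}{\sqrt i}\Big)\le e^{j/2}\Big(1+\frac{|\xi|}{\sqrt j}\Big)^j\le C^je^{\xi^2/50}.
\]
For odd $j$, iterating $|L_j|\le|\xi||L_{j-1}|+|L_{j-2}|$ gives $|L_j|\le C^j|\xi|e^{\xi^2/50}$. On good sets the term $L_j$ therefore contributes at most $C^j\E[\Theta|\xi|]\le C^j\beta$. The remaining terms contribute at most $C^j\beta$ by \eqref{dual} and \eqref{Q}.
\end{proof}

We turn to level one. The function $B$ below is the Beurling--Selberg majorant of $|s|$; see Littmann \cite{Littmann} and the survey \cite{Vaaler}. We derive the properties that we need.

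\begin{lemma}\label{BS}
There is a function $\omega$ on $(0,\pi)$ with $c(\pi-t)\le t^2\omega(t)\le C(\pi-t)$ such that
\[
B(s)=\frac4{\pi^2}+\int_0^\pi(1-\cos ts)\,\omega(t)\,dt
\]
equals $|s|$ at odd integers, and $B(s)\ge|s|+c\,(1+\cos\pi s)/(1+s^2)$ for all real $s$.
\end{lemma}
\begin{proof}
Let $J(t)=(1-t/\pi)/\sin t$ and
\[
\omega(t)=-\frac2\pi J'(t)=\frac2{\pi^2\sin^2t}\int_t^\pi(\pi-y)\sin y\,dy.
\]
The bounds on $\omega$ follow. The Fej\'er kernel $F(s)=\big(\frac{\sin(\pi s/2)}{\pi s/2}\big)^2=\frac2\pi\int_0^\pi(1-\frac t\pi)\cos ts\,dt$ satisfies $\sum_l[F(s-l)+F(s+l)]=1$, where $l$ runs over $1,3,5,\dots$. We have $\sum_{l<2N}2\sin lt=(1-\cos2Nt)/\sin t$. The Riemann--Lebesgue lemma and an integration by parts give
\[
s\sum_l[F(s-l)-F(s+l)]=\frac{2s}\pi\int_0^\pi J(t)\sin ts\,dt=B(s)-\frac2{\pi^2}(1+\cos\pi s).
\]
So for $s>0$,
\[
B(s)-s=\frac2{\pi^2}(1+\cos\pi s)\Big[1-\sum_l\frac{2s}{(s+l)^2}\Big].
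\]
The series $\sum_l2s/((s+l)^2-1)$ telescopes to $1$. The bracket therefore equals $\sum_l\frac{2s}{(s+l)^2((s+l)^2-1)}$, which is at least $c/(1+s^2)$. Finally, $B$ is even and continuous.
\end{proof}

\begin{lemma}\label{levelone}
Let $c_0$ be small enough, let $w$ be a weight vector with $\max w_i\le2\sqrt k$, and put $\Gamma=\E|Z_n|\,\E|Z_k|/(M_nM_k)$. Then one of the following holds.
\begin{enumerate}
\item[(a)] $\Gamma\le1-c(1+D)/k$.
\item[(b)] There are an admissible pair $(o/\sigma,R)$ of type (II) and $\lambda\in[\frac34,\frac43]$ such that $\Gamma\le1-c(R/k+\delta^2)$, where $\delta^2=\av(\lambda w-o)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
The characteristic function of $Z_m$ is $\Psi_m(t)=\bar e_m(\cos tw)$. Let $Y_m$ have characteristic function $\varphi^m$. It is the corresponding sum for sampling with replacement.

\step{Step 1: sampling with replacement.}
By Cauchy--Schwarz, $|\varphi'|\le\nu\le\sqrt{1-\varphi^2}$. So $\arccos\varphi$ is $1$-Lipschitz, which gives the classical bound $\varphi(t)\ge\cos t$ on $[0,\pi]$. \emph{Since $m$ is odd}, it follows that $\varphi^m\ge\cos^m$ on all of $[0,\pi]$, and also that $M_m=\frac4{\pi^2}+\int_0^\pi(1-\cos^mt)\,\omega\,dt$. The second derivative of $\cos\sqrt y$ is at least $1/24$ on $[0,1]$. Hence $\varphi(t)\ge\cos t+cDt^4$ for $0\le t\le1/(2\sqrt m)$, and
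\begin{equation}\label{iid}
\E B(Y_m)=M_m-\int_0^\pi(\varphi^m-\cos^m)\,\omega\,dt\le M_m-cD/\sqrt m .
\end{equation}

\step{Step 2: a first comparison.}
As in Haagerup's work on Khintchine's inequality \cite{Haagerup}, write $|s|=\frac2\pi\int_0^\infty(1-\cos ts)t^{-2}dt$. Use \eqref{s1} on $[0,\tau]$, where the variance of $\cos tw$ is at most $Dt^4$. Use \eqref{s2} and \eqref{peak} on each $[l\tau,(l+1)\tau]$ with $l\ge1$. This gives
\[
\E|Z_k|-\E|Y_k|\le C\alpha kD\int_0^\infty t^2e^{-ckt^2}dt+\sum_{l\ge1}\frac{C\alpha}{(l\tau)^2\sqrt k}\le\frac{C\alpha(1+D)}{\sqrt k}.
\]
Lemma~\ref{rigid} in case (I), with $m=n$, $j=1$ and $h=\sgn Z_n$, gives $\E|Z_n|\le M_n+C(1+D)/\sqrt n$. (A closely related estimate was proved by Yu \cite{Yu}.) Therefore
\begin{equation}\label{crude}
\Gamma\le\E|Y_k|/M_k+C\alpha(1+D)/k .
\end{equation}
Let $\varepsilon$ be a small absolute constant, to be fixed in Step~4. If $D\ge\varepsilon$ and $c_0$ is small in terms of $\varepsilon$, then \eqref{iid} and \eqref{crude} give (a). From now on $D<\varepsilon$. The constants below do not depend on $\varepsilon$.

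\step{Step 3: rounding to odd integers.}
Let $t_0$ minimize $\varphi$ on $[2,4]$. By \eqref{cos} it is an interior point, so $\varphi'(t_0)=0$ and $|t_0-\pi|\le CD$. Put $\lambda=t_0/\pi\in[\frac34,\frac43]$. Write $\lambda w_i=o_i+v_i$, with $o_i$ a positive odd integer and $|v_i|\le1$. If $o_i\ge3$ then $w_i\ge\frac32$. Hence $R=\av(o^4-1)\le CD$, and $(o/\sigma,R)$ is admissible. Put
\[
\eta=1+\varphi(t_0)=\av(1-\cos\pi v),\qquad\text{so that}\qquad 2\delta^2\le\eta\le1+\varphi(\pi)\le CD .
\]
The equation $\varphi'(t_0)=0$ reads $\av(w\sin\pi v)=0$. By \eqref{cos}, \eqref{sin} and Cauchy--Schwarz, for $|s|\le1$,
\begin{align*}
-\varphi(t_0+s)&=\varphi(s)-\av\big[(1-\cos\pi v)\cos sw\big]-\av\big[\sin\pi v\,(\sin sw-w\sin s)\big]\\
&=(1-\eta)\cos s+O\big(\sqrt{\eta D}\,s^2+Ds^4\big).
\end{align*}
This lies between $0$ and $(1-\eta/2)\cos s+CDs^4$. Hence
\begin{equation}\label{second}
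|\varphi(t_0+s)|^k\le(1-\eta/2)^k\cos^ks+CkDs^4e^{-cks^2}.
\end{equation}
Let $\Lambda(s)=(\frac12-|s|)_+$. For a symmetric variable $W$ with characteristic function $\psi$, put
\[
\mathcal L(W)=\int\Lambda(s)\big[\psi(s)+\psi(\pi+s)\big]ds=\E\Big[\frac{2(1-\cos(W/2))}{W^2}(1+\cos\pi W)\Big].
\]
By Lemma~\ref{BS}, $\E|W|\le\E B(W)-\theta\mathcal L(W)$ for every small enough absolute $\theta>0$. Now use \eqref{second}, the bound $\varphi(s)\ge\cos s$, and $\Lambda(s+t_0-\pi)\le\Lambda(s)+CD$. They give
\[
\mathcal L(Y_k)\ge\big(1-(1-\eta/2)^k\big)\int\Lambda(s)\cos^ks\,ds-\frac{CD}{\sqrt k}\ge\frac{c\min(1,k\eta)-CD}{\sqrt k}.
\]
Fix $\theta$ so small that \eqref{iid} absorbs the term $CD$. Then
\begin{equation}\label{slack}
\E B(Y_k)-\theta\mathcal L(Y_k)\le M_k-c\big(D+\min(1,k\eta)\big)/\sqrt k .
\end{equation}
If $k\eta\ge1$, then \eqref{crude} and \eqref{slack} give (a).

\step{Step 4: a finer comparison when $k\eta<1$.}
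Let $V(t)$ be the variance of $\cos tw$. By \eqref{s1}, $|\Psi_m-\varphi^m|\le C\frac{m^2}nVe^{-m\nu^2/2}$. On $[0,2]$ we have $V\le Dt^4$ and $\nu(t)\ge\sin t-t\sqrt D\ge ct$. So
\[
\int_0^2|\Psi_m-\varphi^m|\,t^{-2}dt\le C\sqrt m\,D/n .
\]
For $t=t_0+s\in[2,4]$ we have $|s|\le C\nu(s)\le C(\nu(t)+\nu(t_0))\le C(\nu(t)+\sqrt\eta)$. It follows that $|t-\pi|\le C(\nu(t)+\sqrt\varepsilon)$ and
\[
V(t)\le\av\big(\cos(\pi v+sw)-\cos s\big)^2\le C(\eta+Ds^4)\le C\big(\eta+D\nu(t)^4\big).
\]
Now \eqref{peak} gives, for $r=0,1$,
\[
\int_2^4|\Psi_m-\varphi^m|\,|t-\pi|^r\,dt\le C\,\frac{m^{3/2}}n\Big(\eta+\frac D{m^2}\Big)\big(m^{-1/2}+\sqrt\varepsilon\big)^r .
\]
For $m=k$ take $r=0$. Replacing $Y_k$ by $Z_k$ then changes the left side of \eqref{slack} by at most $C\alpha\sqrt k\,(D/k+\eta)$. For $m=n$ we use \eqref{iid} and may take $r=1$, because $\omega(t)\le C(\pi-t)$ on $[2,\pi]$. Since $1/n\le\alpha$, we obtain
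\[
\frac{\E|Z_k|}{M_k}\le1-(c-C\alpha)\Big(\frac Dk+\eta\Big),\qquad
\frac{\E|Z_n|}{M_n}\le1+C\big(\sqrt\alpha+\sqrt\varepsilon\big)\Big(\frac Dk+\eta\Big).
\]
Choose $\varepsilon$ small and then $c_0$ small. Since $R\le CD$ and $\delta^2\le\eta$, we get (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $f$ maximize $\Phi^{(k)}$ among unbiased Boolean functions.

\step{Case 1: $f$ is monotone.}
Then $g=\sgn f(z)$ is monotone on $\Omega_k$. As $f$ is unbiased,
\begin{equation}\label{expand}
0\le\Phi^{(k)}(f)-\Phi^{(k)}(\Maj_n)=\sum_{j=1}^k\rho_{k,j}\Big(\langle f^{[j]},g^{[j]}\rangle-\mu_{n,j}\mu_{k,j}\Big).
\end{equation}
Here $\rho_{k,1}=\sqrt\alpha$ and $\rho_{k,j}\le\alpha^{j/2}$. By Bessel's inequality, the terms with $j\ge2$ sum to at most $2\alpha$. Hence $\langle f^{[1]},g^{[1]}\rangle\ge\frac2\pi-2\sqrt\alpha\ge\frac12$.

The entries of $g^{[1]}$ lie in $[0,\sqrt\alpha]$. So $w=\sqrt n\,g^{[1]}/|g^{[1]}|$ is a weight vector with $\max w_i\le2\sqrt k$. For this $w$ we have $\langle f^{[1]},g^{[1]}\rangle=\E[f\xi_n]\,\E[g\xi_k]$, and both factors lie in $[\frac12,1]$. Therefore
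\[
\langle f^{[1]},g^{[1]}\rangle\le\E|\xi_n|\,\E|\xi_k|-\tfrac12\big(\ell_w(f)+\ell_w(g)\big).
\]
Apply Lemma~\ref{levelone}. In case (a) put $\tilde w=w$, $R=1+D$ and $\delta=0$. In case (b) put $\tilde w=o/\sigma$. In both cases $(\tilde w,R)$ is admissible, and
\begin{equation}\label{loss}
\langle f^{[1]},g^{[1]}\rangle-\mu_{n,1}\mu_{k,1}\le-c\Delta,\qquad \Delta:=\ell_w(f)+\ell_w(g)+R/k+\delta^2 .
\end{equation}

We claim that $\ell_{\tilde w}(h)\le C\Delta$ for $h=f$ and $h=g$. Only case (b) needs proof. Write $\lambda Z_m=U+W$, where $U=o\cdot z$ and $W=(\lambda w-o)\cdot z$. Pointwise,
\[
|U|-hU\le2\lambda(|Z_m|-hZ_m)+2|U|\one_{|U|<2|W|}.
\]
Given $T$, split it into two parts of nearly equal size, and split $W=W_1+W_2$ accordingly. The last term is at most $\sum_{i=1,2}8|W_i|\one_{|U|<4|W_i|}$. Condition on the signs in part $i$. Since $U$ is an odd integer, Erd\H os's inequality gives $\Pr[|U|<t]\le Ct/\sqrt m$ for all $t\ge0$. So the last term has mean at most $C\,\E W^2/\sqrt m=C\sqrt m\,\delta^2$, and the claim follows.

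Now apply Lemma~\ref{rigid} with $(\tilde w,R)$. It gives $f^{[j]}=\mu_{n,j}u_j+r_j$ and $g^{[j]}=\mu_{k,j}u_j+r_j'$, with $\beta\le C\Delta$ for both. Thus
\[
\langle f^{[j]},g^{[j]}\rangle=\mu_{n,j}\mu_{k,j}|u_j|^2+\mu_{n,j}\langle u_j,r'_j\rangle+\mu_{k,j}\langle r_j,u_j\rangle+\langle r_j,r_j'\rangle .
\]
The two middle terms vanish for even $j$. By \eqref{s1}, $|u_j|^2=\bar e_j(\tilde w^2)=1+O(j^2R/n)$. So the right side is within $C^j\Delta$ of $\mu_{n,j}\mu_{k,j}$. With \eqref{expand} and \eqref{loss} this yields
\[
0\le\Big(-c\sqrt\alpha+\sum_{j\ge2}(C\sqrt\alpha)^j\Big)\Delta .
\]
For small $c_0$ the bracket is negative, so $\Delta=0$. Then $R=0$, which puts us in case (b) with $\tilde w=(1,\dots,1)$. Also $\ell_{\tilde w}(f)=0$, that is, $f=\Maj_n$.

\step{Case 2: $f$ is arbitrary.}
We use Kleitman's shifting, which Mossel and O'Donnell \cite{MO} applied to NICD. Write $f=A+x_iP$, with $A$ and $P$ independent of $x_i$. Let $P^*$ be the multilinear extension of the function $|P|$ on the cube, and put $\mathsf S_if=A+x_iP^*$. This function is Boolean and unbiased. If $z_i=0$, it has the same value as $f$. If $z_i\ne0$, averaging $|f(z)|$ over the sign of $z_i$ gives $\max(|A(z)|,|P(z)|)$, and $|P(z)|\le P^*(z)$. So $\mathsf S_if$ is again a maximizer. The function $\mathsf S_n\cdots\mathsf S_1f$ is monotone, hence equal to $\Maj_n$ by Case~1.

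It remains to show that if $f$ is a maximizer and $\mathsf S_if$ is a signed majority, then so is $f$. After negating other variables, $\mathsf S_if=\Maj_n$. Then $|P|$ is the indicator of the middle layer of $\{-1,1\}^{n-1}$. Let $z'\in\{-1,0,1\}^{n-1}$ have $(k-1)/2$ entries of each sign. Then $A(z')=0$, so maximality of $f$ forces $|P(z')|=P^*(z')$. In other words, $P$ has constant sign on the middle-layer points that extend $z'$. Two such points that differ by a transposition extend a common $z'$, and transpositions connect the layer. Hence $P=P^*$ or $P=-P^*$, and $f$ is a signed majority.
\end{proof}

\section{Even \texorpdfstring{$k$}{k} and independent erasures}\label{even}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We use Gopi's function, as in \cite{KKM}. Fix $y\in\{-1,1\}^n$ with $\sum y_i=1$ and $y_1=1$. Let $f$ be majority with its values at $\pm y$ reversed. For $|T|=k$ let $y_T$ be $y$ with the coordinates outside $T$ erased, and let $s_T=\sum_{i\in T}y_i$. Among points with support $T$, the two functions differ only at $\pm y_T$, and $f(y_T)=\Maj_n(y_T)-2^{k+1-n}$. If $s_T\le0$ then $\Maj_n(y_T)\le0$. Hence
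\[
\Phi^{(k)}(f)-\Phi^{(k)}(\Maj_n)\ge2^{2-n}\big(\Pr[s_T\le0]-\Pr[s_T>0]\big).
\]
Given $1\in T$, the variable $s_T-1$ is odd and symmetric, so the two probabilities agree. Given $1\notin T$, the variable $s_T$ is symmetric and has an atom at $0$. The difference is therefore positive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bern}]
Take $p_0\le\frac12$ with $p_0^{c_0/2}\le\frac14$. Negate variables so that all $\widehat f(i)\ge0$, and let $d=\Pr[f\ne\Maj_n]$ on the cube. Then
\[
\Phi^{(1)}(\Maj_n)-\Phi^{(1)}(f)=\tfrac1n\E\big[(\Maj_n-f)\textstyle\sum_ix_i\big]\ge2d/n,
\]
and $|\Phi^{(k)}(f)-\Phi^{(k)}(\Maj_n)|\le2d$ for every $k$. Let $k_0$ be the least odd integer above $\max(1,c_0n)$, so that $k_0-1\ge c_0n/2$. By Theorem~\ref{main}(i),
\[
\E\big[(|\Maj_n(z)|-|f(z)|)\one_{K\text{ odd}}\big]\ge2d\big(p(1-p)^{n-1}-2^np^{k_0}\big)\ge0 .
\]

For the second inequality, note that $\Phi^{(k)}(f)$ is nondecreasing in $k$ by Jensen's inequality. For even $k$ with $k+1\le c_0n$ we therefore have $\Phi^{(k)}(f)\le\Phi^{(k+1)}(\Maj_n)$. Revealing one more bit changes the conditional mean of $|\Maj_n(z)|$ only if $\sum z_i=0$. This has probability at most $C/\sqrt{k+1}$, and the change is then at most $C/\sqrt n$. So
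\[
\Phi^{(k)}(f)-\Phi^{(k)}(\Maj_n)\le C/\sqrt{(k+1)n}
\]
whenever $k=0$ or $k+1\le c_0n$. All other values of $K$ are at least $c_0n/2$, and their total probability is at most $2^np^{c_0n/2}\le2^{-n}$. To finish, use $\E\frac1{K+1}\le\min(1,\frac1{pn})$ and Jensen's inequality.
\end{proof}

\appendix
\section*{Appendix A}
Here we prove Theorem~\ref{example}. The function $f_n$ has an odd number of odd weights, so it has no ties and is unbiased.

\paragraph{Reduction to level one.}
Let $f=\sgn(u\cdot x)$ be $f_n$ or $\Maj_n$, with its weights normalized so that $|u|=1$. Let $a=(\widehat f(i))_i$. All $u_i$ have order $n^{-1/2}$, so Erd\H os's inequality gives $0\le a_i\le C/\sqrt n$. By the central limit theorem,
\[
a\cdot u=\E|u\cdot x|\to\sqrt{2/\pi},\qquad |a|\le\E|a\cdot x|/|a|\to\sqrt{2/\pi}.
\]
Hence $|a-\sqrt{2/\pi}\,u|\to0$. The levels above one contribute at most $p^2$ to $\E f(z)^2$. For $p=2/n$ it follows that
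\[
\sqrt n\,\Phi_p(f)=\sqrt{2/\pi}\;\E|\sqrt n\,u\cdot z|+o(1).
\]

\paragraph{The Poisson limit.}
Let $N$ be Poisson with mean $2$. Given $N$, let $X$ be a sum of $N$ random signs, and let $W$ be an independent sum of $N$ uniform variables on $[-\frac12,\frac12]$. For majority, $\sqrt n\,u\cdot z$ converges in law to $X$. The weights of $f_n$, divided by $2n$, become uniform on $[1,2]$, with mean square $\frac73$. So for $f_n$ the limit is $\sqrt{3/7}\,(\frac32X+W)$. Second moments are bounded, so the first absolute moments converge. Applying Jensen's inequality on $\{X\ne0\}$, we get
\[
\lim_{n\to\infty}\frac{\Phi_{2/n}(f_n)}{\Phi_{2/n}(\Maj_n)}\ge\sqrt{\frac37}\,\Big(\frac32+\frac{\E[\,|W|\one_{X=0}]}{\E|X|}\Big).
\]

\paragraph{The two expectations.}
We have $\Pr[N=2r,\ X=0]=e^{-2}/r!^2$. The Irwin--Hall formula gives $\E[\,|W|\mid N=2]=\frac13$ and $\E[\,|W|\mid N=4]=\frac2{5!}(2^5-4)=\frac7{15}$. The value for $N=6$ is at least $\frac7{15}$. Thus
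\[
e^2\,\E[\,|W|\one_{X=0}]\ge\tfrac13+\tfrac7{60}+\tfrac7{540}=\tfrac{25}{54}.
\]
Next, $M_{2r-1}=M_{2r}=1,\frac32,\frac{15}8,\frac{35}{16}$ for $r=1,2,3,4$. Therefore
\[
e^2\,\E|X|=\sum_{k\ge1}\frac{2^kM_k}{k!}=4+3+\frac23+\frac5{72}+\sum_{k\ge9}\frac{2^kM_k}{k!}.
\]
Since $M_k\le\sqrt k$, the last sum is below $0.006$. So $7.7<e^2\,\E|X|<7.75$. The limiting ratio is at least $1.5597\sqrt{3/7}$, whose square exceeds $1.042>1.02^2$. Finally, $\sqrt n\,\Phi_{2/n}(\Maj_n)\to\sqrt{2/\pi}\,\E|X|>0.8$, which gives the second inequality of the theorem. \qed

\end{document}
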